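# Partial Inverses with Respect to Maximally Monotone Operators for Solving Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-reflected-backward and shadow-Douglas–Rachford methods with partial inverse handle a vector subspace constraint with two projections per iteration and no loss in the step-size. We ask whether the constraint has to be linear, and we show that it does not. We construct a partial inverse with respect to an arbitrary maximally monotone operator, in particular with respect to any closed convex set. Both methods then extend with the same number of activations and the same step-sizes. The construction also allows a linear composition. This gives primal-dual methods for monotone-Lipschitzian operators whose primal and dual step-size conditions are decoupled, and we determine the exact convergence region of the forward-reflected one. We prove that the second projection cannot be removed from such a construction, and that ours is unique up to its dual update. For a sum of $K$ operators, the minimal number of resolvents is exactly $2K-1$.

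**Keywords.** *Splitting algorithms, monotone operator theory, partial inverse, forward-reflected-backward, shadow-Douglas–Rachford, primal-dual methods*

2020 *Mathematics Subject Classification.* 47H05, 47J25, 49M29, 65K05, 90C25.

## 1. Introduction

We study the following inclusion in real Hilbert spaces $\mathcal H$ and $\mathcal G$.

**Problem 1.1.** Let $A\colon\mathcal G\to2^{\mathcal G}$ and $D\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $B\colon\mathcal H\to\mathcal H$ be monotone and $\beta$-Lipschitzian, and let $C\colon\mathcal H\to\mathcal H$ be $\zeta^{-1}$-cocoercive, where $\beta,\zeta>0$. The task is to
$$
\text{find } x\in\mathcal H\text{ such that }\quad 0\in L^*ALx+Bx+Cx+Dx. \tag{1.1}
$$
The set $Z$ of solutions is assumed to be nonempty.

Such inclusions describe constrained saddle point problems and monotone games, in which $B$ is usually not cocoercive.

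When $A=0$, Problem 1.1 is solved by the *forward-half-reflected-backward* method (FHRB) of Malitsky and Tam [10],
$$
x_{n+1}=J_{\gamma D}\big(x_n-\gamma(2Bx_n-Bx_{n-1}+Cx_n)\big),\qquad \gamma\in\,]0,2/(4\beta+\zeta)[. \tag{1.2}
$$
It is also solved by the three-operator version (FSDR) of the *shadow-Douglas–Rachford* method [7, 14].

Roldán [14] treats the case in which $\mathcal G=\mathcal H$, $L=\mathrm{Id}$, and $D=N_V$ is the normal cone to a closed vector subspace. Following [2, 3, 4], he merges $A$ and $N_V$ into one maximally monotone operator, Spingarn's partial inverse [20], and applies FHRB or FSDR to it. His first method starts from $(x_{-1},x_0,y_0)\in V\times V\times V^\perp$ and reads
$$
(\forall n\in\mathbb N)\quad\left\lfloor\begin{aligned}
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P_V(2Bx_n-Bx_{n-1}+Cx_n)\big)\\
&x_{n+1}=P_Vp_n\\
&y_{n+1}=y_n-(p_n-x_{n+1})/\gamma .
\end{aligned}\right. \tag{1.3}
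$$
It uses two projections and keeps the whole range of step-sizes of (1.2). The linearity of $V$ looks essential, because the partial inverse is defined through the decomposition $V\oplus V^\perp$. Simply inserting a convex set does fail. If $V$ is replaced by $[0,+\infty[$, with $A=C=0$ and $Bx=x-1$, then (1.3) is stationary at $x=y=0$, while the solution is $1$.

For a general $D$, the methods that extend (1.2) pay for the additional operator with smaller step-sizes. Take $C=0$. The method of Rieger and Tam [13], in which $L=\mathrm{Id}$, is proved to converge for $\gamma<1/(8\beta)$. The method of Ryu and Vũ [18] and its primal-dual form [11] have a dual step-size $\sigma$ and assume
$$
\gamma\sigma\|L\|^2+2\gamma\beta<1. \tag{1.4}
$$
Related methods and extensions appear in [8, 12, 15]. For $B=0$, decoupled conditions are known from the Davis–Yin method [9], PDFP [6], and PD3O [22]. When $L=\mathrm{Id}$, a product space reformulation preserves the range of $\gamma$ [14, Corollary 4.7]. However, it rescales the resolvents, and it recovers neither (1.2) when $A=0$ nor (1.3) when $D=N_V$.

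We therefore ask: *is there a partial inverse with respect to a convex set, or to a maximally monotone operator, which gives back (1.3) for subspaces and costs no more?* We answer as follows.

1. Such a partial inverse exists. Its resolvent is computed with two resolvents of $D$ and one of $A$ (Theorem 3.1).
2. Both methods of [14] extend to Problem 1.1 (Theorem 3.4). For the first, the sum in (1.4) is replaced by two separate conditions,
$$
\gamma\sigma\|L\|^2\le1\qquad\text{and}\qquad\gamma<\frac{2}{4\beta+\zeta},
$$
and neither can be relaxed (Proposition 3.5).
3. In a sense made precise in Definition 3.7, no partial inverse can use each resolvent only once, even for subspaces (Theorem 3.8). With three resolvents, the order of the calls, their arguments, and the output are forced (Theorem 3.9).
4. For $K$ operators, $2K-1$ resolvents are necessary and sufficient (Theorems 3.8 and 4.1).

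Section 2 fixes the notation and states the known results that we use. Section 3 contains the construction, the algorithms, and the optimality results. Section 4 treats sums of operators and networks of agents.

## 2. Notations and Preliminaries

Scalar products are written $\langle\cdot\mid\cdot\rangle$. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. If $S$ is nonempty, closed, and convex, the resolvent of its normal cone $N_S$ is the projector $P_S$. A map $T$ is *firmly nonexpansive* if
$$
\langle (z-Tz)-(z'-Tz')\mid Tz-Tz'\rangle\ge0\quad\text{for all }z,z'.
$$
We use three facts from [1, Chapters 20 and 23].

- An everywhere defined map $T$ is firmly nonexpansive if and only if $T^{-1}-\mathrm{Id}$ is maximally monotone.
- If $D$ is maximally monotone, then every set $D^{-1}d$ is convex.
- Every monotone set is contained in the graph of a maximally monotone operator.

Spingarn's partial inverse $A_V$ with respect to a closed vector subspace $V$ is the maximally monotone operator with resolvent
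$$
J_{A_V}z=P_VJ_Az+P_{V^\perp}(z-J_Az). \tag{2.1}
$$

The following convergence results are stated with unit step-size.

**Proposition 2.1.** *On a real Hilbert space, let $\mathcal A$ be maximally monotone, let $\mathcal B$ be monotone and $b$-Lipschitzian, and let $\mathcal C$ be $c^{-1}$-cocoercive, where $b,c>0$. Suppose that $\mathcal A+\mathcal B+\mathcal C$ has a zero. In each of the following cases, $(z_n)_{n\in\mathbb N}$ converges weakly to such a zero from any initial points.*

1. [10, Theorem 5.2] *$4b+c<2$ and $z_{n+1}=J_{\mathcal A}(z_n-2\mathcal Bz_n+\mathcal Bz_{n-1}-\mathcal Cz_n)$.*
2. [14, Proposition 3.5] *$2b+c+b^2c<2/3$ and $z_{n+1}=J_{\mathcal A}(z_n-\mathcal Bz_n-\mathcal Cz_n)-\mathcal Bz_n+\mathcal Bz_{n-1}$.*
3. [5, Theorem 2.3] *$b^2+c/2<1$, $\tilde z_n=J_{\mathcal A}(z_n-\mathcal Bz_n-\mathcal Cz_n)$, and $z_{n+1}=\tilde z_n-\mathcal B\tilde z_n+\mathcal Bz_n$.*

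## 3. Main Results

This section has three parts. We first construct the partial inverse, then derive the algorithms, and finally show that the construction is minimal and essentially unique.

### 3.1. Partial Inverse with Respect to a Maximally Monotone Operator

Let $\gamma,\sigma>0$, and let $\mathcal K$ be $\mathcal H\times\mathcal G$ with the scalar product
$$
\langle(x,y)\mid(x',y')\rangle_{\mathcal K}=\langle x\mid x'\rangle+\frac\gamma\sigma\langle y\mid y'\rangle .
$$
Define $T\colon\mathcal K\to\mathcal K\colon(q,y)\mapsto(x,y^+)$ by
$$
\left\lfloor\begin{aligned}
&r=J_{\gamma D}(q-\gamma L^*y)\\
&a=J_{\sigma A^{-1}}(y+\sigma Lr)\\
&t=J_{\gamma D}\big(q-\gamma L^*(2a-y)\big)\\
&x=(r+t)/2\\
&y^+=a+\sigma L(x-r).
\end{aligned}\right. \tag{3.1}
$$
We call $\mathcal A=T^{-1}-\mathrm{Id}$ the *partial inverse with respect to $D$*. The order primal, dual, primal of the three resolvents is that of PDFP [6]. The differences are the reflection $2a-y$, the averaging of $r$ and $t$, and the correction of the dual variable.

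**Theorem 3.1.** *In the context of Problem 1.1, suppose that $\gamma\sigma\|L\|^2\le1$. Then the following hold.*

1. *$T$ is firmly nonexpansive on $\mathcal K$. Hence $\mathcal A$ is maximally monotone and $J_{\mathcal A}=T$.*
2. *For all $x,v\in\mathcal H$,*
$$
v\in\gamma(D+L^*AL)x\quad\Leftrightarrow\quad(\exists y\in\mathcal G)\ \ (v,0)\in\mathcal A(x,y).
$$
*If $\gamma\sigma\|L\|^2<1$, every such $y$ satisfies $y\in ALx$ and $v/\gamma-L^*y\in Dx$.*
3. *If $A=0$, then $T(q,0)=(J_{\gamma D}q,0)$.*
4. *Let $\mathcal G=\mathcal H$, $L=\mathrm{Id}$, $\sigma=1/\gamma$, and $D=N_V$ for a closed vector subspace $V$. If $y\in V^\perp$ and $p=J_{\gamma A}(P_Vq+\gamma y)$, then*
$$
T(q,y)=\big(P_Vp,\ y-P_{V^\perp}p/\gamma\big).
$$
*In particular, $x+\gamma y^+=J_{(\gamma A)_V}(q+\gamma y)$ when $q\in V$.*

*Proof.* With the notation of (3.1), set
$$
s=\frac{r-t}2,\qquad e=a-y,\qquad d=\frac{q-x}\gamma-L^*a,\qquad h=L^*e-\frac s\gamma,\qquad p=Lr-\frac e\sigma .
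$$
Then $r=x+s$ and $t=x-s$. The three resolvent equations in (3.1) are equivalent to
$$
d+h\in D(x+s),\qquad a\in Ap,\qquad d-h\in D(x-s). \tag{3.2}
$$
The last line of (3.1) gives
$$
y^+=a-\sigma Ls,\qquad y-y^+=\sigma Ls-e=\sigma(p-Lx). \tag{3.3}
$$
Set $M=\gamma^{-1}\mathrm{Id}-\sigma L^*L$. This operator is self-adjoint and positive semidefinite.

(1) By (3.3) and the definitions of $d$ and $h$,
$$
\begin{aligned}
&\frac1\gamma\langle q-x\mid x\rangle+\frac1\sigma\langle y-y^+\mid y^+\rangle\\
&\quad=\langle d\mid x\rangle+\langle a\mid Lx\rangle+\langle p-Lx\mid a\rangle-\langle\sigma Ls-e\mid Ls\rangle\\
&\quad=\langle d\mid x\rangle+\langle h\mid s\rangle+\langle a\mid p\rangle+\langle Ms\mid s\rangle\\
&\quad=\tfrac12\langle d+h\mid x+s\rangle+\tfrac12\langle d-h\mid x-s\rangle+\langle a\mid p\rangle+\langle Ms\mid s\rangle .
\end{aligned} \tag{3.4}
$$
This identity uses only linear relations among the vectors. It therefore remains valid when each vector is replaced by the difference of its values at two inputs $(q,y)$ and $(q',y')$. For these differences, the first three terms of the last line are nonnegative by (3.2) and monotonicity. The fourth is nonnegative as well. Hence $T$ is firmly nonexpansive.

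(2) The inclusion $(v,0)\in\mathcal A(x,y)$ means that $T(x+v,y)=(x,y)$. Suppose that $y\in ALx$ and $v/\gamma-L^*y\in Dx$. Then (3.1) with $q=x+v$ gives successively $r=x$, $a=y$, and $t=x$. Thus $T(x+v,y)=(x,y)$.

Conversely, suppose that $T(x+v,y)=(x,y)$. By (3.3), $p=Lx$ and $e=\sigma Ls$, so that $h=-Ms$. The monotonicity of $D$ and (3.2) yield
$$
0\le\langle h\mid s\rangle=-\langle Ms\mid s\rangle .
$$
Since $M$ is positive semidefinite, $Ms=0$, and so $h=0$. Thus $x+s$ and $x-s$ both lie in the convex set $D^{-1}d$, which gives $d\in Dx$. As $a\in ALx$ and $v=\gamma(d+L^*a)$, the equivalence follows. If $\gamma\sigma\|L\|^2<1$, then $M$ is injective, so $s=0$ and $y=a$.

(3) Here $a=0$. With $y=0$ we obtain $r=t=J_{\gamma D}q$ and $y^+=0$.

(4) When $L=\mathrm{Id}$ and $\sigma=1/\gamma$, we have $p+\gamma a=r+\gamma y$. By (3.2) and (3.3), for any $D$, (3.1) takes the form
$$
\left\lfloor\begin{aligned}
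&r=J_{\gamma D}(q-\gamma y),\qquad u=r+\gamma y,\qquad p=J_{\gamma A}u\\
&t=J_{\gamma D}\big(q+\gamma y-2(u-p)\big)\\
&x=(r+t)/2,\qquad y^+=y-(p-x)/\gamma .
\end{aligned}\right. \tag{3.5}
$$
If $D=N_V$ and $y\in V^\perp$, then $r=P_Vq=P_Vu$ and $t=2P_Vp-P_Vq$. Hence $x=P_Vp$. The last assertion follows from (2.1). ∎

At a stationary point, $r$ and $t$ need not be equal to $x$. They are two points of $D^{-1}d$ placed symmetrically around $x$. The convexity of $D^{-1}d$ thus takes over the role of the linearity of $V$.

### 3.2. Forward-Reflected-Backward and Shadow-Douglas–Rachford Splittings

In both algorithms, $(x_{-1},x_0,y_0)\in\mathcal H\times\mathcal H\times\mathcal G$ is arbitrary and $T$ is given by (3.1).

**Algorithm 3.2.**
$$
(\forall n\in\mathbb N)\quad\left\lfloor\begin{aligned}
&q_n=x_n-\gamma(2Bx_n-Bx_{n-1}+Cx_n)\\
&(x_{n+1},y_{n+1})=T(q_n,y_n).
\end{aligned}\right.
$$

**Algorithm 3.3.**
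$$
(\forall n\in\mathbb N)\quad\left\lfloor\begin{aligned}
&(\tilde x_n,y_{n+1})=T\big(x_n-\gamma(Bx_n+Cx_n),\,y_n\big)\\
&x_{n+1}=\tilde x_n-\gamma(Bx_n-Bx_{n-1}).
\end{aligned}\right.
$$

**Theorem 3.4.** *In the context of Problem 1.1, suppose that $\gamma\sigma\|L\|^2\le1$ and that one of the following holds.*

1. *$(x_n,y_n)_{n\in\mathbb N}$ is generated by Algorithm 3.2, and $\gamma<2/(4\beta+\zeta)$.*
2. *$(x_n,y_n)_{n\in\mathbb N}$ is generated by Algorithm 3.3, and $(2\beta+\zeta)\gamma+\beta^2\zeta\gamma^3<2/3$.*

*Then $x_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar y$ for some $\bar x\in Z$ and $\bar y\in\mathcal G$. If $\gamma\sigma\|L\|^2<1$, then $\bar y\in AL\bar x$ and $-L^*\bar y\in(B+C+D)\bar x$.*

*Proof.* We argue as in [3, 4, 14], with $\mathcal A$ in place of Spingarn's operator. On $\mathcal K$, define
$$
\mathcal B(x,y)=(\gamma Bx,0),\qquad\mathcal C(x,y)=(\gamma Cx,0).
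$$
The two factors of $\mathcal K$ are orthogonal. Hence $\mathcal B$ is monotone and $\gamma\beta$-Lipschitzian, and $\mathcal C$ is $(\gamma\zeta)^{-1}$-cocoercive.

Apply Theorem 3.1(2) with $v=-\gamma(B+C)x$. It shows that $x\in Z$ if and only if $(x,y)$ is a zero of $\mathcal A+\mathcal B+\mathcal C$ for some $y$. In particular, this sum has a zero. Since $T=J_{\mathcal A}$, the sequence $z_n=(x_n,y_n)$ follows the recurrence of Proposition 2.1(1) or 2.1(2), with $b=\gamma\beta$ and $c=\gamma\zeta$. It therefore converges weakly to a zero $(\bar x,\bar y)$. The last assertion follows from Theorem 3.1(2). ∎

For Algorithm 3.2, these conditions are exact.

**Proposition 3.5.** *Let $\gamma,\sigma,\beta,\zeta,\ell>0$. The sequence $(x_n)_{n\in\mathbb N}$ of Algorithm 3.2 converges weakly for every instance of Problem 1.1 with $\|L\|\le\ell$ and all initial points if and only if $\gamma\sigma\ell^2\le1$ and $\gamma<2/(4\beta+\zeta)$.*

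*Proof.* Sufficiency is Theorem 3.4.

Suppose that $\tau=\gamma\sigma\ell^2>1$. Take $\mathcal H=\mathcal G=\mathbb R$, $L=\ell\,\mathrm{Id}$, $A=N_{\{0\}}$, and $B=C=D=0$. With $v_n=\gamma\ell y_n$, the algorithm is
$$
x_{n+1}=(1-\tau)(x_n-v_n),\qquad v_{n+1}=v_n+\tau x_{n+1}.
$$
Its characteristic polynomial is $z^2-(1+(1-\tau)^2)z+1-\tau$, which equals $\tau(1-\tau)<0$ at $z=1$. Hence there is a real eigenvalue larger than $1$. A corresponding eigenvector has nonzero first coordinate, and starting from it gives $|x_n|\to+\infty$.

Suppose that $\gamma\ge2/(4\beta+\zeta)$. Choose $b\in[0,\gamma\beta]$ and $k\in[0,\gamma\zeta/2]$ with $2b+k=1$. On the real Hilbert plane $\mathbb C$, take $A=0$, $L=0$, and
$$
\gamma Bx=\gamma Dx=-ibx,\qquad\gamma Cx=k(1-i)x .
$$
These operators satisfy the assumptions of Problem 1.1, and $0\in Z$. With $y_0=0$, the algorithm reduces to (1.2) by Theorem 3.1(3). The divergent sequence $x_n=i^n$ satisfies (1.2), because
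$$
q_n=\big(1+ib(2+i)-k(1-i)\big)x_n=(b+i)x_n=(1-ib)x_{n+1}.\qquad∎
$$

The case $k=0$ of the second example is due to Shehu [19].

**Remark 3.6.**

1. Let $L=\mathrm{Id}$ and $\sigma=1/\gamma$. By (3.5), an iteration uses $B$, $C$, and $J_{\gamma A}$ once each and $J_{\gamma D}$ twice. This is the cost of (1.3). If $D=N_S$ for a closed convex set $S$, Algorithm 3.2 keeps $x_n$ in $S$ for all $n\ge1$.
2. In the setting of Theorem 3.1(4), with initial points in $V\times V\times V^\perp$, Algorithm 3.2 is exactly (1.3). Algorithm 3.3 is the recurrence analyzed in the proof of [14, Theorem 3.7]. (The dual update printed in [14, Algorithm 3.4] must be read with $P_Vp_n$ in place of $x_{n+1}$, so that $y_n$ stays in $V^\perp$.)
3. Compared with the method of [11], which assumes (1.4), Algorithm 3.2 uses one more resolvent of $D$ and one more application of each of $L$ and $L^*$. It uses no additional evaluation of $B$ and no additional resolvent of $A$.
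4. Other methods transfer in the same way. For example, replace the last line of Algorithm 3.3 by $x_{n+1}=\tilde x_n-\gamma(B\tilde x_n-Bx_n)$. Proposition 2.1(3) then gives convergence when $\gamma\sigma\|L\|^2\le1$ and $\gamma^2\beta^2+\gamma\zeta/2<1$. In [15, Theorem 4.2], the sum of these two left-hand sides is assumed to be less than $1$.

### 3.3. Minimality and Uniqueness

We now ask whether a different construction could be cheaper. As in Ryu's study of resolvent splittings [16], we consider all maps built from resolvents and fixed linear operations. We take $\gamma=1$, since $\gamma$ can be absorbed into the operators.

**Definition 3.7.** Let $K\ge2$ and $m\ge0$. A *scheme with $N$ calls* assigns to each real Hilbert space $\mathcal H$, and to maximally monotone operators $A_1,\dots,A_K$ on it, a map
$$
S\colon\mathcal H\oplus\mathcal H^m\to\mathcal H\oplus\mathcal H^m\colon(q,y)\mapsto(x,y^+)
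$$
of the following form. For $i=1,\dots,N$, it computes $x_i=J_{\lambda_iA_{k_i}}u_i$, where $\lambda_i>0$ and $u_i$ is a linear combination of $q,y_1,\dots,y_m,x_1,\dots,x_{i-1}$. Each component of $(x,y^+)$ is a linear combination of $q,y_1,\dots,y_m,x_1,\dots,x_N$. The indices $k_i$, the parameters $\lambda_i$, and the real coefficients depend neither on $\mathcal H$ nor on the operators.

It is a *partial inverse scheme* if the following always hold.

- **(P1)** $S$ is firmly nonexpansive.
- **(P2)** $q-x\in\sum_kA_kx$ if and only if $S(q,y)=(x,y)$ for some $y$.
- **(P3)** If $A_j=0$ for all $j\ne k$, then the first component of $S(q,0)$ is $J_{A_k}q$.

Properties (P1) and (P2) are what the proof of Theorem 3.4 uses. Property (P3) says that the ordinary resolvent is recovered when only one operator is present. By Theorem 3.1, the map (3.5) with $\gamma=1$ is a partial inverse scheme with $K=2$, $m=1$, and $N=3$.

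**Theorem 3.8.** *Suppose that a scheme satisfies (P1)–(P3) whenever $\mathcal H=\mathbb R^2$ and each $A_k$ is the normal cone to a vector subspace $V_k$. Then every operator is called, and at most one operator is called only once. In particular, $N\ge2K-1$.*

*Proof.* Note that $N_{\mathcal H}=0$. By (P3), the first component of $S(q,0)$ is $q$ when all the subspaces equal $\mathcal H$. It becomes $0$ when a single $V_k$ is changed to $\{0\}$. Hence each operator is called.

Suppose that $A_1$ and $A_2$ are each called once, and take $V_k=\mathcal H$ for $k\ge3$. For $j\in\{1,2\}$, let $a_j$ be the input minus the output of the call to $A_j$. All other calls return their inputs. Therefore $(x,y^+)=S(q,0)$ has the form
$$
x=g_0q+g_1a_1+g_2a_2,\qquad y^+=b_0q+b_1a_1+b_2a_2,
$$
with $g_j\in\mathbb R$ and $b_j\in\mathbb R^m$ independent of $V_1$ and $V_2$. Since $S(0,0)=(0,0)$, (P1) gives
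$$
\|y^+\|^2\le\langle q-x\mid x\rangle .
$$
Let $q\neq0$. For $(V_1,V_2)=(\mathcal H,\mathcal H)$ we have $a_1=a_2=0$ and $x=q$, so $g_0=1$ and $b_0=0$. For $(V_1,V_2)=(\{0\},\mathcal H)$ we have $a_2=0$ and $x=0$. Thus $a_1\ne0$ and $y^+=0$, which gives $b_1=0$. In the same way, $b_2=0$.

Consequently $S(q,0)=(x,0)$ for all $V_1$ and $V_2$, and (P2) gives $x=P_{V_1\cap V_2}q$. On the other hand, $x$ depends continuously on $P_{V_2}$. Let $V_1=\mathbb Rq$, and let a line $V_2\ne V_1$ tend to $V_1$. Then $x=0$ along the way and $x=q$ at the limit, a contradiction. ∎

For $c\in\mathbb R^m$ and $y\in\mathcal H^m$, write $c\cdot y=\sum_lc_ly_l$.

**Theorem 3.9.** *Consider a partial inverse scheme with $K=2$ and $N=3$. Denote by $A$ the operator called once and by $D$ the operator called twice. There exist $b,c\in\mathbb R^m$ and $E\in\mathbb R^{m\times m}$ such that, with $w=c\cdot y$, the calls are, in this order,*
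$$
r=J_D(q-w),\qquad p=J_A(r+w),\qquad t=J_D\big(q+w-2(r+w-p)\big),
$$
*and the output is*
$$
x=(r+t)/2,\qquad y^+=Ey+b(x-p).
$$
*If $m=1$, then $E=1$, $b=c$, and $0<|c|\le1$.*

Thus, for $m=1$, the scheme is (3.5) in the variable $w$, with the damped update $w^+=w-c^2(p-x)$. Spingarn's update corresponds to $c^2=1$.

*Proof.* A call with parameter $\lambda$, input $u$, and output $z$ produces the graph point $(z,(u-z)/\lambda)$. Let $(p,a)$ be the point produced for $A$. Let $(x_1,d_1)$ and $(x_2,d_2)$ be those produced for $D$, in this order. By induction on the calls, there are fixed coefficients such that
$$
\begin{aligned}
p&=h_Aq+c_A\cdot y-\lambda_Aa-\mu_1d_1-\mu_2d_2,\\
x_1&=h_1q+c_1\cdot y-\nu_1a-\lambda_1d_1,\\
x_2&=h_2q+c_2\cdot y-\nu_2a-\kappa d_1-\lambda_2d_2,\\
x&=h_0q+c_0\cdot y-g_Aa-g_1d_1-g_2d_2,\\
y^+&=b_0q+Ey+b_Aa+b_1d_1+b_2d_2 .
\end{aligned} \tag{3.6}
$$
Here the $b$'s and $c$'s belong to $\mathbb R^m$, and $\lambda_A,\lambda_1,\lambda_2>0$ are the parameters of the calls. Moreover, $\nu_j=0$ if the $j$th call to $D$ precedes the call to $A$, and $\mu_j=0$ otherwise.

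Conversely, let $\xi=(q,y,a,d_1,d_2)\in\mathcal H^{m+4}$. If the three points defined by (3.6) lie in the respective graphs, then they are the points computed from $(q,y)$, because resolvents are single-valued. We then call $\xi$ a *run*.

We repeatedly use the following fact: if a semidefinite quadratic form vanishes at a point, so does its gradient. In particular, a variable whose square has coefficient zero does not appear in the form.

*Step 1: consequences of (P3).* Take $\mathcal H=\mathbb R$ and $y=0$. Let one operator be zero and the other be constant. Then (P3) gives
$$
h_0=1,\qquad g_A=1,\qquad g_1+g_2=1 .
$$
Next take $D=0$ and $A=N_{\{v\}}$. Then $p=x=v$ and $a=q-v$, so $v=h_Aq-\lambda_A(q-v)$ for all $q$ and $v$. Hence $h_A=\lambda_A=1$.

*Step 2: multipliers.* We use a Gram matrix argument, as in performance estimation [17]. Through (3.6), define the quadratic forms
$$
Q_0=(q-x)x+(y-y^+)\cdot y^+,\qquad Q_A=ap,\qquad Q_1=d_1x_1,\qquad Q_2=d_2x_2
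$$
on $\mathbb R^{m+4}$. They extend to $\mathcal H^{m+4}$ by reading products as scalar products.

We claim that $(x_1-x_2)(d_1-d_2)$ is positive at some $\xi_0\in\mathbb R^{m+4}$. Otherwise, the linear form $x_1-x_2$ is a multiple of $d_1-d_2$. Comparing the coefficients of $d_2$ gives $x_1-x_2=-\lambda_2(d_1-d_2)$. The monotonicity of $D$ then forces $x_1=x_2$ in every run. The second call to $D$ could be deleted, contrary to Theorem 3.8.

Now let $\mathcal H=\mathbb R^{m+4}$, and let $e\in\mathcal H$ be a unit vector. Suppose that $\xi\in\mathcal H^{m+4}$ satisfies $Q_A(\xi),Q_1(\xi),Q_2(\xi)\ge0$. Consider the graph points defined by $\tau\xi_0e$ and $\tau\xi_0e+\xi$, where $\tau>0$. Two points from the same call are monotonically related, by the assumption on $\xi$. For two points from different calls to $D$, the scalar product of the differences is a positive multiple of $\tau^2$ plus $O(\tau)$. For large $\tau$, we can therefore extend these points to maximally monotone operators $A$ and $D$. Both tuples are then runs, and (P1) gives $Q_0(\xi)\ge0$.

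The set of values of $(-Q_0,Q_A,Q_1,Q_2)$ on $\mathcal H^{m+4}$ is a linear image of the cone of Gram matrices, which is the positive semidefinite cone. It is thus a convex cone, and it does not meet $]0,+\infty[^4$. By separation, there are $\theta_0,\theta_A,\theta_1,\theta_2\ge0$, not all zero, such that
$$
Q:=\theta_0Q_0-\theta_AQ_A-\theta_1Q_1-\theta_2Q_2\ge0\quad\text{on }\mathbb R^{m+4}.
$$

Suppose that $\theta_0=0$. Then $Q$ contains no square of $q$ or of a component of $y$. Hence $\theta_A=\theta_Ah_A=0$, $\theta_jh_j=0$, and $\theta_jc_j=0$ for $j\in\{1,2\}$. Now $Q$ has no $a^2$ term, so $\theta_j\nu_j=0$. If $\theta_1>0$, it follows that $x_1+\lambda_1d_1=0$ identically. If $\theta_1=0$, then $\theta_2>0$ and $Q$ has no $d_1^2$ term, so $\kappa=0$ and $x_2+\lambda_2d_2=0$ identically. In either case one call always has input $0$. For normal cones to subspaces it returns $0$ and can be deleted, contrary to Theorem 3.8. We may therefore assume that $\theta_0=1$.

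*Step 3: the order of the calls.* The coefficient of $q^2$ in $Q$ is $-\|b_0\|^2$. Hence $b_0=0$ and $q$ does not appear in $Q$, which gives
$$
c_0=0,\qquad\theta_A=1,\qquad\theta_jh_j=g_j\quad(j=1,2). \tag{3.7}
$$
The coefficient of $a^2$ is then $-1-\|b_A\|^2+1$. Hence $b_A=0$ and $a$ does not appear in $Q$, which gives
$$
c_A=0,\qquad\mu_j+\theta_j\nu_j=2g_j\quad(j=1,2). \tag{3.8}
$$

Take $\mathcal H=\mathbb R$, $A=0$, and $D\equiv1$. By (P2), $S(1,y)=(0,y)$ for some $y$. In this run $a=0$, $d_1=d_2=1$, and $p=1-\mu_1-\mu_2$. It remains a run when $A$ is replaced by $N_{\{p\}}$. By (P2), the output $x=0$ lies in the domain of $N_{\{p\}}$. Hence $\mu_1+\mu_2=1$.

By (3.8), $\mu_j=2g_j$ if the $j$th call to $D$ precedes the call to $A$, while $\mu_j=0$ otherwise. Since $g_1+g_2=1$, the call to $A$ can be neither first nor last. The order is therefore $D,A,D$, and
$$
g_1=g_2=\tfrac12,\qquad\mu_1=1,\qquad\mu_2=\nu_1=0,\qquad\theta_2\nu_2=1. \tag{3.9}
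$$

*Step 4: the arguments of the calls.* Take $\mathcal H=\mathbb R$, $A=0$, and $y=0$, so that $a=0$. Set $\bar d=(d_1+d_2)/2$. Then $x=q-\bar d$, and (P3) says that $\bar d\in Dx$ in every run.

Suppose that $(x_1-x_2)(d_1-d_2)>0$ for some $(q,d_1,d_2)$. Choose $x'\ne x$ strictly between $x_1$ and $x_2$. There is a continuous, strictly increasing $D\colon\mathbb R\to\mathbb R$ whose graph passes through $(x_1,d_1)$, $(x',\bar d)$, and $(x_2,d_2)$. For this operator we have a run with $\bar d\neq Dx$, a contradiction.

As in Step 2, it follows that $x_1-x_2=-\lambda_2(d_1-d_2)$ whenever $y=0$ and $a=0$. This means that $h_1=h_2$ and $\lambda_1=\kappa+\lambda_2$. By monotonicity, it also gives $d_1=d_2=q-J_Dq$ in all these runs. Taking $D=N_{\{v\}}$, we get $v=h_1q-\lambda_1(q-v)$ for all $q$ and $v$. Hence $h_1=h_2=\lambda_1=1$.

By (3.7) and (3.9), $\theta_1=\theta_2=1/2$ and $\nu_2=2$. With $y^+=Ey+b_1d_1+b_2d_2$, the form $Q$ is now
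$$
Q=-\bar d^{\,2}+(y-y^+)\cdot y^++\tfrac12d_1(d_1-c_1\cdot y)+\tfrac12d_2(\kappa d_1+\lambda_2d_2-c_2\cdot y).
$$
At $(y,d_1,d_2)=(0,1,1)$ it equals $-\|b_1+b_2\|^2$. Hence $b_2=-b_1$, and the gradient of $Q$ vanishes at this point. The derivative in $d_1$ gives $\kappa=0$, so $\lambda_2=1$. The derivative in $y$ gives $c_1=-c_2$.

Set $c=c_2$, $b=2b_1$, and $w=c\cdot y$. Then (3.6) becomes
$$
x_1+d_1=q-w,\qquad p+a=x_1+w,\qquad x_2+d_2=q+w-2a,
$$
$$
x=\frac{x_1+x_2}2,\qquad\delta:=x-p=\frac{d_1-d_2}2,\qquad y^+=Ey+b\delta .
$$
This is the asserted form, with $r=x_1$ and $t=x_2$.

*Step 5: the case $m=1$.* Take $\mathcal H=\mathbb R$, $A\equiv1$, and $D=\mathrm{Id}$. By (P2), $S(1,y)=(0,y)$ for some $y$. Replacing $A$ by $N_{\{p\}}$, as in Step 3, shows that $p=x$ in this run. Hence $d_1=d_2$, then $x_1=x_2$, and finally $cy=a=1$. Thus $c\ne0$ and $y\ne0$. Since $\delta=0$, we have $Ey=y$, and so $E=1$. Therefore
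$$
Q=\delta^2+cy\delta-b\delta(y+b\delta)=(1-b^2)\delta^2+(c-b)y\delta .
$$
This form is nonnegative only if $b=c$ and $|c|\le1$. ∎

**Remark 3.10.** For $K=2$, any two of the properties (P1)–(P3) can be achieved with two calls.

1. The Douglas–Rachford operator, with $m=0$, satisfies (P1) and (P3).
2. The product space scheme $p=J_{2A}(q+y)$, $r=J_{2D}(q-y)$, $x=(p+r)/2$, $y^+=y+x-p$ satisfies (P1) and (P2).
3. The scheme $p=J_A(q-y)$, $x=J_D(p+y)$, $y^+=y+p-x$, which underlies the Davis–Yin method [9], satisfies (P2) and (P3).

## 4. Applications

### 4.1. Sums of Maximally Monotone Operators

Let $A_1,\dots,A_K$ be maximally monotone operators on $\mathcal H$. Nesting (3.5) produces a forward sweep through the operators followed by a backward sweep. For $q\in\mathcal H$ and $y\in\mathcal H^{K-1}$, set $u_1=q$ and compute
$$
\left\lfloor\begin{aligned}
&\text{for }k=1,\dots,K-1\\
&\quad\left\lfloor\begin{aligned}&r_k=J_{A_k}(u_k-y_k)\\&u_{k+1}=r_k+y_k\end{aligned}\right.\\
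&p_K=J_{A_K}u_K\\
&\text{for }k=K-1,\dots,1\\
&\quad\left\lfloor\begin{aligned}&t_k=J_{A_k}\big(u_k+y_k-2(u_{k+1}-p_{k+1})\big)\\&p_k=(r_k+t_k)/2\\&y_k^+=y_k+p_k-p_{k+1}.\end{aligned}\right.
\end{aligned}\right. \tag{4.1}
$$
Define $S(q,y)=(p_1,y^+)$.

**Theorem 4.1.** *The map (4.1) is a partial inverse scheme with $2K-1$ calls. Consequently, the minimal number of calls of a partial inverse scheme for $K$ operators is $2K-1$.*

*Proof.* Fix $k<K$. In the proof of Theorem 3.1, take $D=A_k$, $L=\mathrm{Id}$, $\gamma=\sigma=1$, and
$$
(q,y,r,t,x,y^+,p,a)=(u_k,\,y_k,\,r_k,\,t_k,\,p_k,\,y_k^+,\,p_{k+1},\,u_{k+1}-p_{k+1}).
$$
All the linear relations of that proof hold, as do the two inclusions for $D$ in (3.2).

(P1) Write $\Delta$ for the difference between the values at two inputs. By (3.4),
$$
\langle\Delta(u_k-p_k)\mid\Delta p_k\rangle+\langle\Delta(y_k-y_k^+)\mid\Delta y_k^+\rangle\ge\langle\Delta(u_{k+1}-p_{k+1})\mid\Delta p_{k+1}\rangle .
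$$
Sum over $k=1,\dots,K-1$. After cancellation, the right-hand side is $\langle\Delta(u_K-p_K)\mid\Delta p_K\rangle$, which is nonnegative because $A_K$ is monotone. Hence $S$ is firmly nonexpansive.

(P2) If $S(q,y)=(x,y)$, then $p_k=x$ for all $k$. The argument giving $d\in Dx$ in Theorem 3.1(2) yields $u_k-u_{k+1}\in A_kx$ for $k<K$. Also $u_K-x\in A_Kx$. Adding these inclusions gives $q-x\in\sum_kA_kx$.

Conversely, let $q=x+\sum_ka_k$ with $a_k\in A_kx$, and set $y_k=\sum_{j>k}a_j$. The forward sweep gives $u_k=x+\sum_{j\ge k}a_j$ and $r_k=x$. Then $p_K=x$, and the backward sweep gives $t_k=p_k=x$ and $y_k^+=y_k$.

(P3) Let $y=0$ and $A_j=0$ for $j\neq k$. Then $u_j=q$ for $j\le k$, and $u_j=p_j=J_{A_k}q$ for $j>k$. Hence $p_k=J_{A_k}q$. For $j<k$ we have $r_j=q$ and $t_j=2p_{j+1}-q$, so $p_j=p_{j+1}$. Thus $S(q,0)=(J_{A_k}q,0)$.

Minimality follows from Theorem 3.8. ∎

**Corollary 4.2.** *Let $B$ and $C$ be as in Problem 1.1, and suppose that $\sum_kA_k+B+C$ has a zero. Let $\gamma\in\,]0,2/(4\beta+\zeta)[$, and let $S_\gamma$ be the map (4.1) for $\gamma A_1,\dots,\gamma A_K$. From any initial points, iterate*
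$$
(x_{n+1},y_{n+1})=S_\gamma\big(x_n-\gamma(2Bx_n-Bx_{n-1}+Cx_n),\ y_n\big),
$$
*where $y_n\in\mathcal H^{K-1}$. Then $(x_n)_{n\in\mathbb N}$ converges weakly to a zero of $\sum_kA_k+B+C$. The same holds for Algorithm 3.3 with $S_\gamma$ in place of $T$, under the condition of Theorem 3.4(2).*

*Proof.* Repeat the proof of Theorem 3.4 with $\mathcal A=S_\gamma^{-1}-\mathrm{Id}$, using (P1) and (P2). ∎

**Example 4.3.** Property (P3) can change the speed by an unbounded factor. Let $A_1=N_{\{0\}}$, let all the other operators vanish, and start with zero dual variables. The method of Corollary 4.2 reaches the solution in one iteration. The product space method [14, Corollary 4.7] with equal weights gives
$$
x_{n+1}=(1-1/K)(2x_n-x_{n-1})\qquad(n\ge1).
$$
Both characteristic roots have modulus $\sqrt{1-1/K}$, which tends to $1$ as $K$ grows.

### 4.2. Inclusions over a Network

Suppose that agent $k\in\{1,\dots,K\}$ holds a maximally monotone operator $D_k$ and a monotone $\beta$-Lipschitzian operator $B_k$, and that $\sum_k(D_k+B_k)$ has a zero. The agents communicate through a symmetric $K\times K$ matrix $W$ with spectrum in $[-1,1]$, such that $\ker(\mathrm{Id}-W)$ consists of the constant vectors.

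As in [11], this is Problem 1.1 on $\mathcal H^K$. The operators $D$ and $B$ act componentwise, $C=0$, $A=N_{\{0\}}$, and $L=((\mathrm{Id}-W)/2)^{1/2}$. With $\sigma=1/\gamma$, $y_0=0$, and $v_n=\gamma Ly_n$, Algorithm 3.2 becomes
$$
(\forall n\in\mathbb N)\quad\left\lfloor\begin{aligned}
&u_n=x_n-v_n-\gamma(2Bx_n-Bx_{n-1})\\
&r_n=J_{\gamma D}u_n\\
&x_{n+1}=\tfrac12r_n+\tfrac12J_{\gamma D}\big(u_n-(\mathrm{Id}-W)r_n\big)\\
&v_{n+1}=v_n+\tfrac12(\mathrm{Id}-W)x_{n+1}.
\end{aligned}\right.
$$
Since $\|L\|\le1$, Theorem 3.4 shows that all agents converge weakly to a common solution for every $\gamma<1/(2\beta)$, whatever $W$ is. This bound is already sharp for a single agent [19]. Each iteration uses two rounds of communication. The method of [11] uses one round and assumes $\gamma<(1+\lambda_{\min}(W))/(4\beta)$. A different method with network-independent step-sizes is given in [21].

## 5. Conclusions

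The methods of [14] do not depend on the linearity of the constraint. Their two projections can be replaced by two resolvents of any maximally monotone operator, with unchanged step-sizes. A linear composition can be added under the separate condition $\gamma\sigma\|L\|^2\le1$. Within the class of Definition 3.7, the second projection is necessary, the three-call construction is unique up to its dual update, and a sum of $K$ operators requires exactly $2K-1$ resolvents.
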